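\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{On tail trend detection without mixing rates:\\ size versus frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the extremes of a climate record can be expressed in two ways: high thresholds are exceeded more often, or high quantiles grow. For heavy tails the two are equivalent in the relative risk model of de Haan, Klein Tank and Neves. We show that they are very different statistically if all one knows about the serial dependence is that it is the same in every period and strongly mixing, at an arbitrarily slow rate. The trend in the quantiles can then be estimated consistently, by repeated trimming of block maxima. Under a positive extremal index and a polynomial second order condition, the exponent in the rate of convergence can be brought arbitrarily close to the optimal one for independent data. The trend in the exceedance probabilities has no consistent estimator, even for exact Pareto tails, although its sign can then be found. For exact Pareto tails and extremal index one its best rate is $1/\log n$. No method that uses only the order statistics of each period finds the sign consistently, and no method at all does so if mixing is weakened to ergodicity.
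\end{abstract}

\section{Introduction}\label{SecIntro}

The question whether heavy rainfall is changing is asked in two forms. Has a storm of given size become more frequent? Has a storm of given rarity become larger? In both forms the usual objection to an observed trend is that slow natural variability might have produced it. The present paper examines how much has to be assumed about that variability before the questions can be answered.

We use the model of \citet{dHKN}. Let $F_s$ be the continuous distribution function of a daily observation in period $s$, for $s$ in a fixed set $0=s_0<s_1<\dots<s_m$ with $m\ge1$. Let $x^*$ be the right endpoint of $F_0$, with the origin chosen so that $x^*>1$. The model is
\begin{equation}\label{Freq}
 \lim_{x\uparrow x^*}\frac{1-F_s(x)}{1-F_0(x)}=e^{cs},\qquad F_0\in\mc D(G_\gamma),
\end{equation}
where $\mc D(G_\gamma)$ is the domain of attraction of the extreme value distribution with index $\gamma$. Write $U_s(t):=F_s^{\leftarrow}(1-1/t)$. Those authors show that $F_s\in\mc D(G_\gamma)$ as well, and that for $\gamma>0$ the limit relation in \eqref{Freq} is equivalent to
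\begin{equation}\label{Size}
 \lim_{t\to\infty}\frac{U_s(t)}{U_0(t)}=e^{bs},\qquad b:=c\gamma .
\end{equation}
We call $c$ the \emph{frequency trend} and $b$ the \emph{size trend}.

Their estimators are analysed for independent observations. Here each period provides $n$ consecutive days,
\begin{equation}\label{Data}
 X_i(s_j)=U_{s_j}\bigl(Y_i(s_j)\bigr),\qquad i=1,\dots,n,\quad j=0,\dots,m .
\end{equation}
For every $j$ the vector $(Y_1(s_j),\dots,Y_n(s_j))$ is distributed as a stretch of one strictly stationary sequence $(Y_i)$ with $P\{Y_i>t\}=1/t$, $t\ge1$. The law of $(Y_i)$ depends neither on $n$ nor on $j$. Thus the marginal distributions change but the serial dependence does not, as in \citet{BJ}. Different periods may depend on each other in any way.

The theory of \citet{BJ} needs a rate of mixing tied to the number of extremes used, joint regular variation, and moment bounds for the number of exceedances in a block. Our basic assumption is only that $(Y_i)$ is strongly mixing. A single long episode can then supply most of the large values in a period, and the order statistic $X_{n-k,n}(s_j)$ becomes unreliable. We replace it as follows.

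Fix an integer $K\ge5$. Given $K$ numbers, drop the largest and the smallest and average the others:
\[
 \phi(z_1,\dots,z_K):=\frac{z_1+\dots+z_K-\max_l z_l-\min_l z_l}{K-2}.
\]
Given $K^h$ numbers, apply $\phi$ to consecutive groups of $K$, apply it to consecutive groups of the results, and continue until one number is left. Call that number $\Phi_h(z)$, with $\Phi_0(z):=z$.

Throughout, $k=k_n=K^H$ is a power of $K$ with $k\to\infty$ and $k/n\to0$. Put $r:=\lfloor n/(2k)\rfloor$ and consider the maxima over every second block of $r$ days,
\[
 M_l(s_j):=\max\{X_i(s_j):\,2(l-1)r<i\le(2l-1)r\},\qquad l=1,\dots,k .
\]
With $\log^+x:=\log\max(x,1)$, let $L(s_j)$ be the solution $u$ of
\begin{equation}\label{DefL}
 \Phi_H\Bigl(\bigl(\log^+M_1(s_j)-u\bigr)_+,\dots,\bigl(\log^+M_k(s_j)-u\bigr)_+\Bigr)=\frac1{\log n}.
\end{equation}
The solution exists and is unique (Lemma \ref{LemL}). It leads to three procedures.

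\begin{description}
\item[(i)] For $\gamma>0$, least squares applied to \eqref{Size} gives
\[
 \hat b:=\sum_{j=1}^m s_j\bigl(L(s_j)-L(0)\bigr)\Big/\sum_{j=1}^m s_j^2 .
\]
This is the regression behind the first estimator of \citet{dHKN}, with $L(s_j)$ in place of $\log X_{n-k,n}(s_j)$.
\item[(ii)] For the direction of the trend, let $\hat\sigma$ be the sign of $L(s_m)-L(0)$ if $|L(s_m)-L(0)|>n^{-1/4}$, and let $\hat\sigma:=0$ otherwise.
\item[(iii)] For $\gamma>0$ put $\hat\gamma:=\log^+\max_{i\le n}X_i(0)\,/\log n$ and $\hat c:=\hat b/\hat\gamma$ (zero if $\hat\gamma=0$).
\end{description}

Earlier work, and the origin of the tools we use, is discussed in Appendix \ref{AppOther}. The main differences are these.
\begin{itemize}
\item We obtain polynomial rates of convergence for $\hat b$ without any rate of mixing. The statistic $L(s_j)$ concentrates around a centre that depends on $n$ and on the unknown dependence, and this centre cancels when periods are compared.
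\item The two trends, though tied by $b=c\gamma$, are not equally accessible. In a class of models where $b$ can be estimated almost at the rate $n^{-1/2}$, two values of $c$ can be told apart if and only if their signs differ.
\item We show that the order of the days within a period has to be used, and that mixing cannot be replaced by ergodicity.
\end{itemize}

Section \ref{SecResults} contains the results and section \ref{SecProofs} the main proofs. Appendix \ref{AppRates} deals with the sharpness of the rates, and Appendix \ref{AppWords} with the sequences used as counterexamples. All results are asymptotic; finite sample performance is not studied here.

\section{Results}\label{SecResults}

Relations \eqref{Freq} and \eqref{Data} are assumed from now on. Let
\[
 \alpha(r):=\sup\bigl\{|P(B\cap B')-P(B)P(B')|:\ B\in\sigma(Y_i,\,i\le0),\ B'\in\sigma(Y_i,\,i\ge r)\bigr\}.
\]

\noindent{\sc Condition M}\quad $\alpha(r)\to0$ as $r\to\infty$.

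\medskip
For some statements we also need maxima to be of the same order as for independent data.

\medskip
\noindent{\sc Condition E}\quad The sequence $r/\max_{1\le i\le r}Y_i$, $r=1,2,\dots$, is bounded in probability.

\medskip
Condition E holds if there is an extremal index $\theta>0$, that is, if $P\{\max_{1\le i\le r}Y_i\le rx\}\to e^{-\theta/x}$ for $x>0$.

\medskip
{\bf (i)} We begin with the size trend, for $\gamma>0$. The error in \eqref{Size} is measured, for large $t$, by
\[
 A(t):=\max_j\,\sup_{y\ge t}\bigl|\log U_{s_j}(y)-\log U_0(y)-bs_j\bigr| ,
\]
which tends to zero. Let $t_r$ be the largest $t$ with $P\{\max_{1\le i\le r}Y_i<t\}\le1/(2K^2)$. Under Condition M the sequence $(Y_i)$ is ergodic, so $t_r\to\infty$. Under Condition E we have $\liminf t_r/r>0$. Finally put
\[
 a_K:=\frac{\log(K-2)}{\log K}-\frac12 .
\]
This number is positive and increases to $1/2$. For instance $a_6\approx0.27$, $a_{10}\approx0.40$ and $a_{50}\approx0.49$.

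\begin{thm}\label{ThmSize}
Let $\gamma>0$ and assume Condition M. For every $a\in(0,a_K)$,
\begin{equation}\label{Main}
 \hat b-b=O_P\bigl(k^{-a}\log^3n+A(t_r/2)\bigr).
\end{equation}
In particular:
\begin{enumerate}
\item If $k\ge n^\delta$ for some $\delta>0$, then $\hat b\to b$ in probability.
\item If $A(t)=0$ for large $t$ and $k=n^{1-o(1)}$, then $\hat b-b=O_P(n^{-a})$.
\item If Condition E holds, $A(t)=O(t^\rho)$ with $\rho<0$, and $k\asymp n^{2|\rho|/(1+2|\rho|)}$, then
\[
 \hat b-b=O_P\bigl(n^{-2a|\rho|/(1+2|\rho|)}\bigr).
\]
\end{enumerate}
\end{thm}

By the choice of $K$, the number $2a$ can be taken arbitrarily close to one. The next result shows that the limiting exponent in part 3 is optimal even for independent data. It also shows that the loss in the exponent of part 2 cannot be replaced by any prescribed null sequence.

\begin{prop}\label{PropSharp}
Let the periods be independent.
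\begin{enumerate}
\item Let $\rho<0$, let the $Y_i$ be independent, and consider all models with $U_0(t)=t$, $|b|\le1$ and $A(t)\le t^\rho$ for $t>1$. No estimator of $b$ has error $o_P(n^{-|\rho|/(1+2|\rho|)})$ uniformly over these models.
\item Let $\eps_n\to0$. There are $F_0\in\mc D(G_1)$ and a sequence $(Y_i)$ satisfying Condition M with the following property. In the model $U_s=e^{bs}U_0$, the total variation distance between the laws of the data for $b=0$ and for $b=n^{-1/2+\eps_n}$ tends to zero.
\end{enumerate}
\end{prop}

\begin{rem}\label{RemCont}
Theorem \ref{ThmSize} carries over to a trend that acts day by day, $X_i=U_{i/n}(Y_i)$ for $i=1,\dots,n$, provided $A(t)\to0$ when the maximum over $j$ is replaced by a supremum over $s\in[0,1]$. The estimator is then the slope for which the detrended first and last thirds of the record give the same value of $L$. Details follow the proof of the theorem.
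\end{rem}

A confidence interval needs no estimate of the dependence. Fix $q\ge3$ and cut each period into $q$ stretches of $\lfloor n/q\rfloor$ days. Apply \eqref{DefL} to each stretch, with $\lfloor n/q\rfloor$ in place of $n$ (also in the definition of $r$). This gives $L_1(s_j),\dots,L_q(s_j)$.

\begin{cor}\label{CorCI}
Let $\gamma>0$, assume Condition M, and suppose that $\sqrt k\,A(t_r/2)\to0$. Then the interval
\[
 \Bigl[\min_iL_i(s_m)-\max_iL_i(0)-k^{-1/2},\ \ \max_iL_i(s_m)-\min_iL_i(0)+k^{-1/2}\Bigr]
\]
contains $bs_m$ with probability at least $1-2^{2-q}-o(1)$. Its length is $O_P(k^{-a}\log^3n)$ for every $a\in(0,a_K)$.
\end{cor}

{\bf (ii)} We turn to the frequency trend. Its direction can be found for light and bounded tails too.

\begin{thm}\label{ThmFreq}
Assume Condition M.
\begin{enumerate}
\item Let $\gamma>-1$, $K\ge6$ and $k=n^{1-o(1)}$. If $c\ne0$, then $P\{\hat\sigma=\sign c\}\to1$. If $F_{s_m}=F_0$ on $[x_0,\infty)$ for some $x_0<x^*$, then $P\{\hat\sigma=0\}\to1$.
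\item Let $\gamma>0$ and $n^\delta\le k\le n^{1-\delta}$ for some $\delta>0$. If $c\neq0$, then $P\{\hat c/c>1-\eps\}\to1$ for every $\eps>0$. Under Condition E, $\hat c\to c$ in probability for every $c$. If moreover $A(t)=O(t^\rho)$ for some $\rho<0$ and $\log U_0(t)=\gamma\log t+O(1)$, then $\hat c-c=O_P(1/\log n)$.
\end{enumerate}
\end{thm}

The null hypothesis in part 1 allows any change below the unknown level $x_0$, but it is stronger than $c=0$. Part 2 says that under Condition M alone $\hat c$ may exaggerate a trend but does not understate it.

\medskip
{\bf (iii)} These limitations are already present in a very favourable setting. Let $\mc P$ be the class of models \eqref{Data} in which the periods are independent, $(Y_i)$ is $\beta$-mixing (absolutely regular, which implies Condition M), and the tails are exactly Pareto:
\[
 U_{s_j}(t)=C\,e^{c\gamma s_j}\,t^\gamma\quad\text{for all $j$ and all large $t$, with some $C,\gamma>0$}.
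\]
We say that a sequence of tests $\psi_n\in\{0,1\}$ \emph{separates} $c$ from $c'$ in a class if $P\{\psi_n=1\}\to0$ for every model of the class with frequency trend $c$, and $P\{\psi_n=1\}\to1$ for every model with frequency trend $c'$. No uniformity is required.

\begin{thm}\label{ThmLimits}
Let $c\ne c'$ be real numbers, and put $\sign0:=0$.
\begin{enumerate}
\item In $\mc P$ one can separate $c$ from $c'$ if and only if $\sign c\ne\sign c'$. Hence no estimator of the frequency trend is consistent throughout $\mc P$.
\item Let $\delta_n\to0$. No estimator of the frequency trend has error $O_P(\delta_n/\log n)$ for every model in $\mc P$ with extremal index one.
\item Tests that depend only on the order statistics of the $m+1$ periods cannot separate $c$ from $c'$, even among the models in $\mc P$ that have $\gamma=1$ and satisfy Condition E.
\item If $\beta$-mixing is replaced by ergodicity in the definition of $\mc P$, then no tests separate $c$ from $c'$, even when $\gamma=1$.
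\end{enumerate}
\end{thm}

Part 2 of Theorem \ref{ThmSize} applies to every model in $\mc P$. So among the models in $\mc P$ with extremal index one, the size trend can be estimated at the rate $n^{-1/2+\eps}$ for any $\eps>0$, whereas the best rate for the frequency trend is $1/\log n$. In parts 3 and 4 we have $b=c$, so these parts concern both trends. Part 3 covers the estimators and tests of \citet{dHKN}, applied to the raw daily values, with any choice of $k$ based on the order statistics.

\section{Proofs}\label{SecProofs}

We use two properties of $\Phi_h$, which follow by induction from the case $h=1$.
\begin{description}
\item[(P1)] $\Phi_h$ is nondecreasing in each argument, and $\Phi_h(\lambda z+u)=\lambda\Phi_h(z)+u$ for $\lambda\ge0$ and real $u$. Consequently $|\Phi_h(z)-\Phi_h(z')|\le\max_l|z_l-z'_l|$.
\item[(P2)] $|\Phi_h(z)-\Phi_h(z')|\le(K-2)^{-h}\sum_l|z_l-z'_l|$.
\end{description}

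\subsubsection*{Proof of concentration}

In the next two lemmas $(Z_l)$ is a strictly stationary real sequence, $\alpha$ is its strong mixing coefficient at lag one, and $T_h:=\Phi_h(Z_1,\dots,Z_{K^h})$. Averaging shortens the interval in which $T_h$ is likely to lie, but raises the probability of missing that interval. Trimming brings the probability down again. For this reason the errors caused by dependence do not accumulate over the levels.

\begin{lem}\label{LemTrim}
Let $K^4\alpha\le1$ and let $I$ be an interval with $K^2P\{T_h\notin I\}\le x\le1$. Then for every integer $g\ge0$
\[
 K^2P\{T_{h+g}\notin I\}\le\max\bigl(x^{2^g},K^4\alpha\bigr).
\]
\end{lem}
\begin{proof}
$T_{h+1}$ is $\phi$ applied to $K$ copies of $T_h$, computed from disjoint consecutive groups. It lies in $I$ unless at least two of the copies lie outside $I$. Hence
\[
 K^2P\{T_{h+1}\notin I\}\le K^2\binom K2\bigl(P\{T_h\notin I\}^2+\alpha\bigr)\le\frac{x^2+K^4\alpha}2\le\max(x^2,K^4\alpha).
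\]
Now iterate.
\end{proof}

\begin{lem}\label{LemConc}
Let $0<a<a_K$ and $\eta>0$. There are positive $\delta,\alpha_0,C$, depending only on $K,a,\eta$, with the following property. Suppose that $\alpha\le\alpha_0$ and $P\{Z_1\notin I\}\le\delta$ for a closed interval $I$ of length $w>0$. Then for every $H$ there is an interval $I'$ of length at most $CK^{-aH}w$ with $P\{T_H\notin I'\}\le\eta$.
\end{lem}
\begin{proof}
Put $\kappa:=\sqrt K/(K-2)=K^{-a_K}$. For a positive integer $d$ let
\[
 N:=K^d,\qquad \delta:=\frac1{8K^2N},\qquad J:=\lceil\kappa^{-d}\rceil,
\]
and let $g$ be the least integer with $2^{-2^g}\le1/(8N)$. Since $g=O(\log d)$ and $a<a_K$, we can fix $d$ such that $\delta\le\eta$ and
\begin{equation}\label{Choice}
 5K\kappa^d\le K^{-a(d+g)} .
\end{equation}
Take $\alpha_0$ with $K^4\alpha_0\le1/(8N)$ and $N(J+1)\alpha_0\le1/(8K^2)$.

Suppose that $P\{T_h\notin I_h\}\le\delta$ for a closed interval $I_h$ of length $w_h$. We have $T_{h+d}=\Phi_d(V_1,\dots,V_N)$, where the $V_i$ are copies of $T_h$ from consecutive groups. Let $V_i'$ be the point nearest to $V_i$ in the grid of $J+1$ equidistant points spanning $I_h$. By (P1), except with probability $N\delta=1/(8K^2)$,
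\[
 |T_{h+d}-\Phi_d(V')|\le\kappa^dw_h .
\]

The variable $V'_{i+1}$ takes $J+1$ values. Summing the mixing inequality over these values shows that the joint law of $(V'_1,\dots,V'_i)$ and $V'_{i+1}$ is within $(J+1)\alpha$ of the product of their laws, in total variation. So the law of $V'$ is within $N(J+1)\alpha\le1/(8K^2)$ of the law of a vector $V''$ with independent coordinates and the same marginals.

If a function of independent variables changes by at most $c_i$ when its $i$th argument is changed, its variance is at most $\sum c_i^2$; this follows from the inequality of \citet{ES}. By (P2) the variance of $\Phi_d(V'')$ is therefore at most $N(K-2)^{-2d}w_h^2=\kappa^{2d}w_h^2$. Chebyshev's inequality gives
\[
 P\bigl\{|\Phi_d(V'')-E\Phi_d(V'')|>2K\kappa^dw_h\bigr\}\le\frac1{4K^2}.
\]
Adding the three error probabilities, we find a closed interval of length $2(2K+1)\kappa^dw_h\le5K\kappa^dw_h$ that $T_{h+d}$ misses with probability at most $1/(2K^2)$. By Lemma \ref{LemTrim} with $x=1/2$, the variable $T_{h+d+g}$ misses the same interval with probability at most $\delta$.

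Thus a round of $d+g$ levels multiplies the length by at most $K^{-a(d+g)}$, by \eqref{Choice}, and restores the error probability $\delta$. Starting from $h=0$, perform $\lfloor H/(d+g)\rfloor$ rounds. Over the remaining levels the error probability stays at most $\delta$, by Lemma \ref{LemTrim} with $x=1/(8N)$. The assertion follows with $C=K^{a(d+g)}$.
\end{proof}

Let $n\ge3$ and $\tau:=1/\log n$. For $z\in\mathbb R^k$ write $G_z(u):=\Phi_H((z-u)_+)$, the positive part being taken coordinatewise.

\begin{lem}\label{LemL}
The equation $G_z(u)=\tau$ has a unique solution $\ell(z)$. It has the following properties.
\begin{enumerate}
\item $\Phi_H(z)-\tau\le\ell(z)\le\max_lz_l$. The function $\ell$ is nondecreasing in each argument and $\ell(z+u)=\ell(z)+u$. Hence $|\ell(z)-\ell(z')|\le\max_l|z_l-z_l'|$.
\item $\ell(z)$ does not change if coordinates not exceeding $\ell(z)$ are replaced by other values not exceeding $\ell(z)$.
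\item If $z\in[0,B-1]^k$ and $-1\le u\le B-1$, then $|\ell(z)-u|\le(B/\tau)\,|G_z(u)-\tau|$.
\end{enumerate}
\end{lem}
\begin{proof}
$G_z$ is continuous and nonincreasing, it is at least $\Phi_H(z)-u$, and it vanishes for $u\ge\max_lz_l$. If $\max_lz_l\le u+B$ and $u<u'\le u+B$, then $(z_l-u')_+\le(1-(u'-u)/B)(z_l-u)_+$. By (P1),
\begin{equation}\label{Slope}
 G_z(u')\le\Bigl(1-\frac{u'-u}B\Bigr)G_z(u).
\end{equation}
So $G_z$ is strictly decreasing where it is positive. This gives existence, uniqueness and part 1. Part 2 holds because the replacement does not affect $G_z(\ell(z))$.

In part 3 we have $\ell(z)\in[-1,B-1]$, so \eqref{Slope} applies to the two points $u$ and $\ell(z)$. If $u>\ell(z)$, it gives $(u-\ell(z))/B\le1-G_z(u)/\tau$. If $u<\ell(z)$, it gives $(\ell(z)-u)/B\le1-\tau/G_z(u)\le G_z(u)/\tau-1$.
\end{proof}

Let $Y^*=(Y_1^*,\dots,Y_k^*)$ be the maxima of $(Y_i)$ over the blocks that define the $M_l$. They are part of a stationary sequence whose mixing coefficient at lag one is at most $\alpha(r)$. Write $z_s:=\log^+U_s$, and apply functions to vectors coordinatewise. With the obvious notation, $L(s_j)=\ell(z_{s_j}(Y^*(s_j)))$. Put
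\[
 L_j^0:=\ell\bigl(z_0(Y^*(s_j))\bigr).
\]
Then $L_0^0=L(0)$, and the $L_j^0$ all have the same distribution. Let $u_n$ be a median of it.

\begin{lem}\label{LemCentre}
Assume Condition M, with $\gamma$ arbitrary. For each $j$ and each $a\in(0,a_K)$,
\begin{equation}\label{Centre}
 L_j^0-u_n=O_P(k^{-a}\log^3n).
\end{equation}
Moreover, for each $s\in\{s_0,\dots,s_m\}$,
\begin{equation}\label{Low}
 P\bigl\{\ell(z_s(Y^*))\ge z_s(t_r)-\tau\bigr\}\to1 .
\end{equation}
\end{lem}
\begin{proof}
Write $z:=z_0(Y^*)$ and $B:=z_0(n^2)+1$. Since $U_0$ is regularly varying with index $\max(\gamma,0)$, we have $B=O(\log n)$. With probability at least $1-1/n$ all $Y_l^*\le n^2$, and then $z\in[0,B-1]^k$. It follows that $u_n\in[-1,B-1]$.

Fix $\eta<1/2$ and apply Lemma \ref{LemConc} to $Z_l=(z_l-u_n)_+$ and $I=[0,B]$. Its conditions hold for large $n$, because $\alpha(r)\to0$. So $G_z(u_n)$ lies in a nonrandom interval of length at most $Ck^{-a}B$ with probability at least $1-\eta$. Since $u_n$ is a median of $\ell(z)$, the number $\tau$ is a median of $G_z(u_n)$, and so it belongs to that interval. Hence $G_z(u_n)-\tau=O_P(k^{-a}B)$. Part 3 of Lemma \ref{LemL} gives \eqref{Centre}.

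For \eqref{Low}, apply Lemma \ref{LemTrim} to $Z_l=z_s(Y_l^*)$ with $I=[z_s(t_r),\infty)$, $h=0$ and $x=1/2$. It shows that $\Phi_H(z_s(Y^*))\ge z_s(t_r)$ with probability tending to one. Now use part 1 of Lemma \ref{LemL}.
\end{proof}

\subsubsection*{Proof of the results on estimation and detection}

\begin{proof}[Proof of Theorem \ref{ThmSize}]
Fix $j$ and write $s=s_j$, $Y^*=Y^*(s_j)$, $t=t_r/2$ and $\Delta=A(t)$. Since $z_0(t_r)-z_0(t)\to\gamma\log2>0$ while $\tau$ and $\Delta$ tend to zero, \eqref{Low} shows that
\[
 L_j^0\ge z_0(t)+2\Delta
\]
with probability tending to one. We work on this event and consider
\[
 v:=z_0(Y^*\vee t),\qquad v':=z_s(Y^*\vee t)-bs .
\]
Part 2 of Lemma \ref{LemL} gives $\ell(v)=L_j^0$. For large $n$ the coordinates of $v$ and $v'$ differ by at most $\Delta$, so $|\ell(v')-L_j^0|\le\Delta$. In particular $\ell(v')\ge z_0(t)+\Delta\ge z_s(t)-bs$. Applying part 2 once more, we get $\ell(v')=L(s_j)-bs_j$. Therefore
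\begin{equation}\label{Bias}
 P\bigl\{|L(s_j)-bs_j-L_j^0|\le A(t_r/2)\bigr\}\to1 .
\end{equation}
Combine this with \eqref{Centre}. The centre $u_n$ cancels in $L(s_j)-L(0)$, and \eqref{Main} follows.

Part 1 is immediate. For parts 2 and 3 apply \eqref{Main} with an exponent between $a$ and $a_K$. In part 3 note also that $A(t_r/2)=O(r^\rho)=O(n^{-|\rho|/(1+2|\rho|)})$.
\end{proof}

\begin{proof}[Proof of Remark \ref{RemCont}]
For a trial slope $y$, compute $\ell$ from the block maxima of $\log^+X_i-yi/n$ in the last third of the record, and subtract the same quantity for the first third. Here $r$ and $\tau$ refer to the sample size $\lfloor n/3\rfloor$. Call the difference $D(y)$. By part 1 of Lemma \ref{LemL}, $D$ is continuous and $D(y+x)\le D(y)-x/3$ for $x>0$. So $D$ has a unique zero, and this zero is within $3|D(b)|$ of $b$.

For $y=b$, replace each $Y_i$ by $Y_i\vee t$. The new block maxima are within $\Delta$ of $z_0(Y^*\vee t)$, and a block maximum changes only if its old and new values are at most $z_0(t)+\Delta$. Hence the argument for \eqref{Bias} applies to both thirds, and $D(b)$ obeys the bound \eqref{Main}.
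\end{proof}

\begin{proof}[Proof of Corollary \ref{CorCI}]
The days used in different stretches of a period are at least $r$ apart. So the probability that the $q$ copies of $L_j^0$ all exceed their median is at most $2^{-q}+q\alpha(r)$. The same bound holds for all copies falling below the median. Apply this with $j=0$ and $j=m$, and use \eqref{Bias}. The statement on the length follows from \eqref{Centre} and \eqref{Bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFreq}]
1. Write $s=s_m$ and $Y^*=Y^*(s_m)$. Since $a_K>1/4$, relation \eqref{Centre} gives
\begin{equation}\label{Noise}
 L_m^0-L(0)=o_P(n^{-1/4}).
\end{equation}
The functions $z_0$ and $z_s$ are eventually strictly increasing. By \eqref{Low} and part 2 of Lemma \ref{LemL}, for any fixed $t_0$ we therefore have, with probability tending to one,
\[
 L_m^0=\ell\bigl(z_0(Y^*\vee t_0)\bigr),\qquad L(s_m)=\ell\bigl(z_s(Y^*\vee t_0)\bigr).
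\]
If $F_s=F_0$ on $[x_0,\infty)$, the right hand sides agree for large $t_0$, and \eqref{Noise} gives the assertion.

Now let $c>0$; for $c<0$ interchange the two periods. By \eqref{Freq} there is $\lambda>1$ with $U_s(t)\ge U_0(\lambda t)$ for large $t$. The domain of attraction condition implies that $U_0(\lambda t)-U_0(t)$ is regularly varying with index $\gamma$ \citep[Chapter 1]{dHF}. Choose $\zeta$ with $\max(-\gamma,0)<\zeta<1$. Then for a suitable $t_0$,
\[
 z_s(t)-z_0(t)\ge\frac{U_0(\lambda t)-U_0(t)}{U_0(\lambda t)}\ge t^{-\zeta},\qquad t\ge t_0 .
\]
Put $\omega:=n^{-\zeta/4}$ and $v_l:=z_0(Y_l^*\vee t_0)-\omega I_{\{Y_l^*>n^{1/4}\}}$. For large $n$ we have $z_s(Y_l^*\vee t_0)\ge v_l+\omega$ for all $l$. So $L(s_m)\ge\ell(v)+\omega$ with probability tending to one.

The number of $l$ with $Y_l^*>n^{1/4}$ is $O_P(krn^{-1/4})$. Since $k(K-2)^{-H}=k^{1/2-a_K}$, property (P2) gives
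\[
 G_v(L_m^0)-\tau=O_P\bigl(\omega\,k^{1/2-a_K}\,r\,n^{-1/4}\bigr)=o_P(\omega/\log^2n),
\]
where we used $r=n^{o(1)}$ and $a_K>1/4$. Part 3 of Lemma \ref{LemL}, with $B=z_0(n^2)+1$, now yields $\ell(v)=L_m^0+o_P(\omega)$. Hence $L(s_m)-L_m^0\ge\omega/2$ with probability tending to one. As $\omega n^{1/4}\to\infty$, the assertion follows from \eqref{Noise}.

2. We have $\hat b\to b$ in probability and $z_0(t)\sim\gamma\log t$. The maximum of $Y_1,\dots,Y_n$ tends to infinity and is $O_P(n)$. So $P\{0<\hat\gamma<\gamma+\eps\}\to1$ for every $\eps>0$, which gives the first claim. Under Condition E the logarithm of this maximum is $\log n+O_P(1)$, and so $\hat\gamma\to\gamma$ in probability. Under the further conditions $\hat\gamma-\gamma=O_P(1/\log n)$, while $\hat b-b$ is polynomially small by \eqref{Main}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{ThmLimits}}

In each part we assume that a procedure of the stated kind exists. We then build, in stages, one fixed model on which it fails along a subsequence $n_i\uparrow\infty$.

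Parts 1--3 use sequences made of independent words. A \emph{word} $w$ is a finite nonempty string of real numbers, its \emph{letters}, and $|w|$ is its length. A word of length one is a \emph{single}. Let $Q$ be a finite measure on words that gives positive mass to the singles. Write $|Q|$ for its total mass and assume $\mu(Q):=\int|w|\,dQ<\infty$. The \emph{occupation measure} $O_Q(B)$ is the $Q$-integral of the number of letters in $B$.

To obtain the stationary sequence $W^Q$, draw a word from $|w|\,dQ/\mu(Q)$, start at a uniformly chosen position in it, and continue with independent words from $Q/|Q|$. Its properties are collected in Lemma \ref{LemWords}. Adding occupation density $f$ \emph{in constant words of length $l$} means adding words $(x,\dots,x)$ of length $l$ with intensity $f(x)\,dx/l$.

\begin{proof}[Proof of part 1]
If the signs differ, $\hat\sigma$ provides the tests, since in $\mc P$ the value $c=0$ means that the tails coincide.

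Otherwise we may assume $\lambda:=c'/c>1$. Suppose that $\psi_n$ separates $c$ from $c'$. On $(1,\infty)$ consider the densities
\[
 f_i(x):=x^{-2}\min\bigl(1,(x/2^i)^{1-\lambda}\bigr),\qquad i=0,1,\dots,
\]
which increase to $x^{-2}$. Let $Q_0$ consist of singles with density $f_0$.

Suppose that $Q_i$ has occupation density $f_i$. Let the periods be independent, with period $j$ distributed as $e^{cs_j}W^{Q_i}$. This model is in $\mc P$, with $\gamma=1/\lambda$ and frequency trend $c\lambda=c'$. Choose $n_i$, larger than its predecessors, such that $P\{\psi_{n_i}=1\}>1-2^{-i}$ in this model. Obtain $Q_{i+1}$ by adding $f_{i+1}-f_i$ in constant words of length $n_i^2$.

The limit $Q$ has occupation density $x^{-2}$. So the model with periods $e^{cs_j}W^Q$ is in $\mc P$ and has frequency trend $c$. We have $\mu(Q_i)\to\mu(Q)=1$ and $|Q|-|Q_i|\le n_i^{-2}$. By Lemma \ref{LemWords}, the total variation distance between the data under $Q$ and under $Q_i$, at sample size $n_i$, tends to zero. Hence $P\{\psi_{n_i}=1\}\to1$ under $Q$, a contradiction.
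\end{proof}

\begin{proof}[Proof of part 2]
We may take $\delta_n>0$. Suppose that $\tilde c_n$ has the stated accuracy. We use densities $f_i(x):=x^{-c_i-1}$ on $(1,\infty)$ with $2=c_0>c_1>\cdots$. Let $Q_0$ consist of singles with density $f_0$.

Suppose that $Q_i$ has occupation density $f_i$ and that all sufficiently large letters are singles. The model with independent periods $e^{s_j}W^{Q_i}$ is then in $\mc P$, with frequency trend $c_i$ and extremal index one. Choose $n_i\ge3$, larger than its predecessors, such that $d_i:=\delta_{n_i}^{1/2}\le2^{-i-2}$ and, in this model,
\begin{equation}\label{Close}
 P\Bigl\{|\tilde c_{n_i}-c_i|\le\frac{d_i}{2\log n_i}\Bigr\}>1-2^{-i}.
\end{equation}
Put $c_{i+1}:=c_i-d_i/\log n_i$. Obtain $Q_{i+1}$ by adding $f_{i+1}-f_i$, in constant words of length $n_i^2$ for $x\le n_i^2$ and in singles for $x>n_i^2$.

The limit $Q$ has occupation density $f(x)=x^{-c_\infty-1}$, where $c_\infty:=\lim c_i\ge3/2$. The part of this density that is not due to singles is at most
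\[
 \sum_{i:\,n_i^2\ge x}f(x)\,(c_i-c_{i+1})\log x\ \le\ 2f(x)\sum_{i:\,n_i^2\ge x}d_i=o(f(x)),\qquad x\to\infty .
\]
So the limit model is in $\mc P$, with frequency trend $c_\infty$ and extremal index one.

Further, $\mu(Q_i)\to\mu(Q)$ and $|Q|-|Q_i|\le2n_i^{-2}$. By Lemma \ref{LemWords}, the event in \eqref{Close} has probability tending to one in the limit model too. On that event $\tilde c_{n_i}-c_\infty\ge d_i/(2\log n_i)$. Since $d_i/\delta_{n_i}\to\infty$, this contradicts the assumed rate.
\end{proof}

\begin{proof}[Proof of part 3]
The idea is that order statistics do not reveal whether large values are scattered over a period or arrive in one episode.

Suppose that tests $\psi_n$ based on the order statistics separate $c$ from $c'$. Let $\nu$ have density $x^{-2}$ on $(1,\infty)$. Choose $v_0,\dots,v_m\ge1$ with $\frac12+v_j$ proportional to $e^{(c'-c)s_j}$, and put
\[
 \eta:=\frac1{4(m+1)\max_jv_j}.
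\]
The measure $Q_i$ will consist of singles with intensity $\nu/2$ and of further words whose occupation measure is $\nu/2$ restricted to $(1,x_i]$. All its words will have length at most $\sqrt{x_i}$. We start with $x_1=100$ and singles only. Given $Q_i$, write $p:=1/x_i$ and $\Pi:=|Q_i|\in[\frac12,1]$, and call the words of $Q_i$ ordinary.

\emph{Step 1: a model with trend $c'$.} Let $R_j$ be the distribution with tail $v_jx_i/x$ for $x\ge v_jx_i$. Obtain $Q^{(j)}$ from $Q_i$ by adding extra singles with intensity $pR_j$. Then $\mu(Q^{(j)})=1+p/2=:\mu'$. For every $j$, all letters above $x_i$ are singles, with total intensity $3p/2$ and a continuous distribution. Hence the sequences $W^{Q^{(j)}}$ have the same law once their marginals are standardized. For large $x$ their marginal tails are $(\frac12+v_j)/(\mu'x)$. So the model with independent periods $e^{cs_j}W^{Q^{(j)}}$ is in $\mc P$, has $\gamma=1$ and trend $c'$, and satisfies Condition E.

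Consider one period. Let $N$ be the number of extra singles in it and $M$ the number of ordinary words that meet it. By the law of large numbers and the central limit theorem for renewal reward processes, $M/n\to\Pi/\mu'>1/3$, and $(N-np/\mu')/\sqrt n$ is asymptotically centred normal with variance
\[
 \frac1{\mu'}\int\Bigl(I_{\{w\text{ is extra}\}}-\frac{p|w|}{\mu'}\Bigr)^2dQ^{(j)}\le p+p^2x_i=2p .
\]
Let $\mc N$ be the set of integers within $3\sqrt{np}$ of $np/\mu'$. Call the period good if $N\in\mc N$, $M\ge n/3$, and its first and last letters are ordinary. For large $n$ this has probability at least $3/4$. Fix $n=n_i\ge x_i$ so large that this holds, that $\mc N\subset[np/2,2np]$ and $|\mc N|\le7\sqrt{np}$, and that
\begin{equation}\label{Good}
 P\{\text{all periods are good and }\psi_n=1\}\ge\tfrac12(3/4)^{m+1}.
\end{equation}

\emph{Step 2: imitation by one episode.} Obtain $Q^*$ from $Q_i$ by adding long words: for each $j$ and each $N\in\mc N$, mass $\eta/(n|\mc N|)$ is given to words of $N$ independent letters from $R_j$. Their occupation measure lives on $(x_i,\infty)$ and is at most $2\eta p\sum_jR_j\le\nu/2$. Thus
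\[
 \Pi^*:=|Q^*|=\Pi+\eta(m+1)/n\le\mu(Q^*)\le1 .
\]

Describe a good period $j$ by its starting position, its ordinary words $w_1,\dots,w_M$ and its $N$ extra letters in order, without recording in which of the $M-1$ gaps the extra letters occur. This description determines the order statistics. On such descriptions take as reference measure
\[
 Q_i(dw_1)\prod_{l=2}^M\frac{Q_i(dw_l)}\Pi\otimes R_j^{\otimes N},
\]
with counting measure for $M$, $N$ and the starting position. With $y:=p/(\Pi+p)$, the density under $Q^{(j)}$ is
\[
 \frac1{\mu'}\binom{M-2+N}Ny^N(1-y)^{M-1}\le\Bigl(\frac{M-2+N}{2\pi N(M-2)}\Bigr)^{1/2}\le N^{-1/2}.
\]
Here we used Stirling's bound for a binomial probability and $N\le M-2$.

Under $Q^*$ the same order statistics arise when the $N$ letters form one long word of type $j$, placed in one of the $M-1$ gaps. These outcomes have density
\[
 \frac{M-1}{\mu(Q^*)}\cdot\frac\eta{n|\mc N|\Pi^*}\Bigl(\frac\Pi{\Pi^*}\Bigr)^{M-1}\ge\frac{\eta\,e^{-1/2}}{4|\mc N|}\ge\frac\eta{80}\,N^{-1/2}.
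\]
Together with \eqref{Good}, this shows that for independent periods $e^{cs_j}W^{Q^*}$,
\begin{equation}\label{Chi}
 P\{\psi_{n_i}=1\}\ge\chi:=\tfrac12(3\eta/320)^{m+1}.
\end{equation}
The constant $\chi$ does not depend on $i$.

\emph{Step 3: the next stage.} Put $x_{i+1}:=n_i^4$. Remove from $Q^*$ the long words that have a letter above $x_{i+1}$, and call the result $Q_i^\circ$. This lowers the total mass by at most $n_i^{-4}$ and $\mu$ by at most $n_i^{-3}$. Then add constant words of length $n_i^2$ until the new words have occupation measure exactly $\nu/2$ on $(x_i,x_{i+1}]$. This defines $Q_{i+1}$.

The limit $Q$ has occupation measure $\nu$, at least half of which is due to singles at every level. So the model with independent periods $e^{cs_j}W^Q$ is in $\mc P$, has $\gamma=1$ and trend $c$, and satisfies Condition E. Moreover $Q\ge Q_i^\circ$, with
\[
 \mu(Q)-\mu(Q_i^\circ)\le1/x_i,\qquad |Q|-|Q_i^\circ|\le2n_i^{-2}.
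\]
Apply Lemma \ref{LemWords} to the pairs $Q_i^\circ\le Q^*$ and $Q_i^\circ\le Q$. By \eqref{Chi} we get $\liminf_iP\{\psi_{n_i}=1\}\ge\chi$ in the limit model, a contradiction.
\end{proof}

\begin{proof}[Proof of part 4]
Suppose that $\psi_n$ separates $c$ from $c'$. Let $v_0,\dots,v_m$ be proportional to $e^{(c'-c)s_j}$ and have average one. Consider a band $(x,x']$ with $x\ge1$ and $(m+2)x<x'\le\infty$. On it define $h_j$ to be $v_j$ above $(m+2)x$, and below that level to be the constant for which $h_j\,d\nu$ and $\nu$ give the band the same mass. Since $v_j<m+2$, that constant is positive. The average of the $h_j$ over $j$ is identically one.

We choose bands $(x_i,x_{i+1}]$, with $x_1=1$, and independent stationary Markov chains $J^{(i)}$ on $\{0,\dots,m\}$. Each day the $i$th chain is redrawn uniformly with probability $n_i^{-2}$ and otherwise stays put. Given the chains, the variables $W_t$ are independent, and on the $i$th band $W_t$ has density $h_j$ with respect to $\nu$, where $j=J^{(i)}_t$. Then $W_t$ has law $\nu$. The sequence $(W_t)$ is a factor of a product of systems that are mixing in the sense of ergodic theory, so it is ergodic. With independent periods $e^{cs_j}W$ we have $\gamma=1$ and trend $c$.

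Suppose that the construction has been made below $x_i$. Consider the auxiliary model that agrees with it there and that uses, in period $j$, the density $h_j$ of the band $(x_i,\infty)$. After standardization its periods have the same law. It is $\beta$-mixing, since only finitely many chains are involved, and it has $\gamma=1$ and trend $c'$. Choose $n_i$, larger than its predecessors, with $P\{\psi_{n_i}=1\}>1-2^{-i}$ in this model. Then choose $x_{i+1}$ so large that ending the band at $x_{i+1}$ changes the conditional law of one observation by at most $n_i^{-2}$ in total variation, whatever the later bands are.

With probability $(m+1)^{-(m+1)}+o(1)$, the $i$th chain equals $j$ throughout period $j$, for all $j$. Given this event, the law of the data at sample size $n_i$ is within $(m+1)/n_i$ of the auxiliary model. Hence $\liminf_iP\{\psi_{n_i}=1\}>0$ in a model with trend $c$, a contradiction.
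\end{proof}

\appendix
\section{Proofs concerning the sharpness of the rates}\label{AppRates}

\begin{proof}[Proof of Proposition \ref{PropSharp}]
1. This is a two-point argument of the kind used by \citet{HW} for the tail index. Put $T:=n^{1/(1+2|\rho|)}$ and $b:=\delta T^\rho$. Compare the model $U_s(t)=t$ with
\[
 U_s(t)=t\exp\bigl\{bs\min\bigl(1,\log^+(t/T)\bigr)\bigr\}.
\]
The second model has size trend $b$. It satisfies $A(t)\le bs_mI_{\{t<eT\}}\le t^\rho$ if $\delta$ is small. The likelihood ratio of one observation is one below $T$ and $1+O(b)$ above $T$. So the Kullback--Leibler divergence between the two samples is $O(nb^2/T)=O(\delta^2)$. For small fixed $\delta$ their total variation distance stays below $1/2$, which proves the claim.

2. Enlarging $\eps_n$ if necessary, we may assume that it is positive and nonincreasing and that $n^{\eps_n}\to\infty$. Put $d_j:=\min(\frac12,3\eps_j)$ and $S(x):=\sum_{j\le x}d_j/j$, and let
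\[
 f(\omega):=\exp\sum_{j\ge1}\frac{d_j}j\cos j\omega .
\]
Split the series at $j=1/|\omega|$ and use summation by parts for the remainder. This gives $\log f(\omega)=S(1/|\omega|)+O(1)$ for $0<|\omega|\le\pi$. In particular $f$ is integrable. Let $(\xi_t)$ be a centred stationary Gaussian sequence with spectral density $f$.

A sine series whose coefficients decrease and are $o(1/j)$ converges uniformly. Hence $\log f$ is the conjugate function of a continuous function. By the theorem of \citet{HS}, a stationary Gaussian sequence with such a spectral density is strongly mixing \citep[see also][]{Bradley}. Let $W_t:=e^{\xi_t}V_t$, where the $V_t$ are standard Pareto, independent of each other and of $(\xi_t)$. Then $(W_t)$ is strongly mixing and $P\{W_t>x\}\sim Ee^{\xi_1}/x$. Let $F_0$ be its marginal distribution function and $Y_t:=1/(1-F_0(W_t))$.

Multiplying $W_t$ by $e^{bs}$ amounts to shifting the mean of $\xi_t$ by $bs$. The Kullback--Leibler divergence for one period is therefore at most $\frac12b^2s^2\,\mathbf1^\top\Sigma^{-1}\mathbf1$, where $\Sigma$ is the covariance matrix of $\xi_1,\dots,\xi_n$. Now $\mathbf1^\top\Sigma^{-1}\mathbf1$ is the supremum of $(y^\top\mathbf1)^2/(y^\top\Sigma y)$ over $y\neq0$. Parseval's identity and the Cauchy--Schwarz inequality give
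\[
 \mathbf1^\top\Sigma^{-1}\mathbf1\le C\int_0^\pi\Bigl|\sum_{t=1}^ne^{\mathrm it\omega}\Bigr|^2\frac{d\omega}{f(\omega)}
 \le C'e^{-S(n)}\int_0^\pi\min\Bigl(n,\frac\pi\omega\Bigr)^2\max\bigl(1,\sqrt{n\omega}\bigr)\,d\omega=O\bigl(ne^{-S(n)}\bigr).
\]
For large $n$ we have $S(n)\ge3\eps_n\log n$. So for $0\le b\le n^{-1/2+\eps_n}$ the divergence is $O(n^{-\eps_n})$, which tends to zero.
\end{proof}

\section{Sketch of earlier approaches}\label{AppOther}

\textbf{1}. \underline{Independent days}. After \citet{dHKN}, the factor $e^{cs}$ was replaced by a general function of time in \citet{EHZ}. Parametric trends in that setting are studied by \citet{Mefleh}, and dependence between stations by \citet{EFHNZ}. These papers assume independence over time.

\textbf{2}. \underline{Mixing with a rate}. The closest work is \citet{BJ}, from which we take the assumption that the standardized series is stationary. Under their stronger conditions they obtain more than we do: asymptotic normality at the rate $k^{-1/2}$ for the integral of a nonparametric trend function. Theorem \ref{ThmLimits} shows that some condition beyond mixing is needed for the frequency trend, even for consistency.

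\textbf{3}. \underline{Mixing without a rate}. \citet{DJL} show that the maxima of every strongly mixing stationary sequence with continuous marginals behave like those of some i.i.d.\ sequence. The tail of that i.i.d.\ sequence may be lighter than the marginal tail, as for the Lindley process in \citet{Asmussen}. Part 1 of Theorem \ref{ThmLimits} exploits this phenomenon. Inference from a fixed number of nearly independent stretches, as in Corollary \ref{CorCI}, is in the spirit of \citet{IM}.

\textbf{4}. \underline{Tools}. Applying a robust summary recursively is the idea of the remedian of \citet{RB}. Lemma \ref{LemTrim} is an error restoration step of the type introduced by \citet{vN}. Passing from one scale to the next without a rate of mixing goes back at least to the study of variances of $\rho$-mixing sums by \citet{Ibragimov}. We are not aware of an earlier form of Lemma \ref{LemConc}. Constructions in stages that defeat a given estimator are familiar for ergodic processes; see \citet{AN}.

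\section{An auxiliary result}\label{AppWords}

We use the notation introduced before the proof of Theorem \ref{ThmLimits}. Parts 1 and 3 below are standard facts on regenerative sequences \citep[cf.][]{Rootzen}.

\begin{lem}\label{LemWords}
\begin{enumerate}
\item $W^Q$ is stationary and $\beta$-mixing, with marginal law $O_Q/\mu(Q)$.
\item If $Q'\le Q$, the total variation distance between the laws of the first $n$ terms of $W^Q$ and of $W^{Q'}$ is at most
\[
 \Bigl(1-\frac{\mu(Q')}{\mu(Q)}\Bigr)+n\Bigl(1-\frac{|Q'|}{|Q|}\Bigr).
\]
\item Let the marginal law be continuous and unbounded above, and let $\theta(x)$ be the share of $O_Q(x,\infty)$ that is due to singles. If $\liminf_{x\to\infty}\theta(x)>0$, the standardized sequence satisfies Condition E. If $\theta(x)\to1$, its extremal index is one.
\end{enumerate}
\end{lem}
\begin{proof}
1. The remaining part of the current word is a Markov chain started in its invariant law. It regenerates at the end of each word. The word length has finite mean and equals one with positive probability. So the chain is Harris recurrent and aperiodic, and every stationary chain of this kind is $\beta$-mixing \citep[Section 3]{Bradley}. The marginal law can be read off from the construction.

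2. Write $Q=Q'+(Q-Q')$. The initial word and the next $n$ words all come from the first summand with probability $(\mu(Q')/\mu(Q))(|Q'|/|Q|)^n$. Given this event, the first $n$ letters are distributed as under $Q'$.

3. Let $x_r$ be the level with marginal exceedance probability $1/(rx)$, for fixed $x>0$. The initial word exceeds $x_r$ with probability tending to zero. The number of words among the first $r$ letters is $r|Q|/\mu(Q)+o_P(r)$. Hence
\[
 P\Bigl\{\max_{1\le i\le r}W_i^Q\le x_r\Bigr\}=\exp\Bigl\{-\frac{r\,Q(\max w>x_r)}{\mu(Q)}\Bigr\}+o(1).
\]
The mass $Q(\max w>x_r)$ lies between $\theta(x_r)O_Q(x_r,\infty)$ and $O_Q(x_r,\infty)$. So the fraction in the exponent lies between $\theta(x_r)/x$ and $1/x$, and both statements follow.
\end{proof}

\end{document}
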